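# Dimension-Free Targeted Reduction of Nonlinear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a phenomenon in a large nonlinear system have a causal explanation of bounded size? Targeted Causal Reduction (TCR) searches for one, but its existence guarantees require a target that is linear in the noise. We study nonlinear models in which independent random soft interventions modify recoverable noise terms, under a compactness condition and with maximal correlation $\rho<1$ between intervention and noise term. We prove that every target with $K$ values has a reduction with arbitrarily small consistency loss and a number of causes that depends on neither the size nor the mechanisms of the model. The high-level causes are independent. Each is a blurred copy of one noise term, or a Gaussian variable on which interventions act as shifts. The causes may share low-level variables, the reduction map may add noise, and the target mechanism may be nonlinear. When the shifts involve interactions among at most $d$ low-level interventions, we determine the exact limit of the worst-case loss as the number of causes grows. It is a Gaussian constant between $\rho^{2d+2}/\pi$ and $\rho^{2d+2}\log K$. For Gaussian noise and shifts, $d=1$ gives the exact worst-case cost of linear maps. Our bound on the number of causes is not explicit, and in general it cannot be polynomial in $K$ and the inverse loss.

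## 1 INTRODUCTION

A simulator may couple millions of variables while the question put to it concerns a single outcome. A useful answer names a few high-level causes and predicts how the outcome responds when they are manipulated. The theory of causal abstraction says when such an answer is faithful to the simulator (Rubenstein et al., 2017; Beckers et al., 2020). It does not say that one is available.

Kekić et al. (2024) turned the search into a learning problem, *Targeted Causal Reduction* (TCR). It fits independent high-level causes, subject to shift interventions, by minimizing an interventional Kullback–Leibler loss. They solved the problem for linear Gaussian models, and noted that their linear maps and Gaussian approximation might be too restrictive for complex simulators. Kekić et al. (2025) proved uniqueness of exact nonlinear reductions, and constructed them when the target is linear in the noise terms. Two questions remain. Do accurate reductions of bounded size exist for general nonlinear systems? How much is lost by using simple maps?

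An example suggests what to expect. Let $V_j=U_j+i_j$ for $j\le 2M$, with independent noises $U_j\sim\mathcal N(0,1-\rho^2)$ and shifts $i_j\sim\mathcal N(0,\rho^2)$. Suppose the target depends on
$$p=M^{-1/2}\sum_{s\le M}V_{2s-1}V_{2s}.$$
This quantity is uncorrelated with every linear function of the shifts. Yet for large $M$ and a typical intervention, it is nearly Gaussian with mean $M^{-1/2}\sum_s i_{2s-1}i_{2s}$ and variance $1-\rho^4$. The variance no longer depends on the intervention. Thus $p$ behaves as one Gaussian cause that is shifted by a quadratic function of the low-level intervention.

We show that, under the assumptions of Sec. 3.1, variables of this kind and a few individual noise terms suffice for every finite-valued target.

- **Existence.** Any accuracy is achievable with a number of causes that is uniform over model sizes, graphs and mechanisms (Theorem 3.3).
- **The cost of simple maps.** For each interaction order $d$, we identify the limiting worst-case loss exactly. It depends on the noise law and the type of intervention only through $\rho$ (Theorem 3.4).
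- **Gaussian simulators.** For Gaussian noise and Gaussian shifts of bounded relative variance, all causes can be Gaussian and both maps polynomial of degree $d$, up to added noise (Theorem 3.5).

Related work is discussed in App. A, and the proofs are in Apps. B–D.

## 2 BACKGROUND

**Notation.** We write $[N]=\{1,\dots,N\}$, $H$ for entropy, $h$ for differential entropy, $I$ for mutual information and TV for total variation distance. Logarithms are natural. A function has *order at most $d$* if it is a sum of square-integrable functions of at most $d$ coordinates each.

### 2.1 Structural causal models

The low-level model is a uniquely solvable structural causal model (SCM) with endogenous variables $\mathbf X$. Cycles are allowed. The nodes $1,\dots,N$ receive soft interventions $\mathbf i=(i_1,\dots,i_N)$, drawn from a prior:
$$X_j:=f_j(\mathbf{Pa}_j,V_j),\qquad V_j=s_j(U_j,i_j)\in\mathbb R .$$
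We call $V_j$ the *innovation* of node $j$. Shift interventions correspond to $V_j=U_j+i_j$. Each $f_j$ is measurable and injective in its last argument, as in additive noise models. All other nodes have arbitrary measurable mechanisms, with exogenous variables independent of $(\mathbf i,U_1,\dots,U_N)$.

The target is $Y=\tau_0(\mathbf X_{\pi(0)})$, where the set $\pi(0)$ contains no intervened node and no parent of one. Hence $\mathbf V=(V_1,\dots,V_N)$ can be computed from the variables outside $\pi(0)$, and $\mathbf i\to\mathbf V\to\mathbf X$ is a Markov chain. Every Markov kernel from $\mathbf V$ to a finite set describes the target of some such model.

### 2.2 Targeted causal reduction

A high-level model has root causes $\mathbf Z$ and a mechanism for $Y$ given $\mathbf Z$ that is never intervened on. A map $\tau$ computes the causes from the low-level variables, and an intervention map translates $\mathbf i$ into a high-level intervention. Let $\widehat P^{(\mathbf i)}$ be the pushforward of the intervened low-level model, and $P_{\mathcal H}^{(\mathbf i)}$ the law of the correspondingly intervened high-level model. The consistency loss of Kekić et al. (2024) is
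$$\mathcal L_{\rm cons}=\mathbb E_{\mathbf i}\,\mathrm{KL}\big(\widehat P^{(\mathbf i)}(Y,\mathbf Z)\,\|\,P_{\mathcal H}^{(\mathbf i)}(Y,\mathbf Z)\big).$$
The best mechanism is the conditional law of $Y$ given $\mathbf Z$, pooled over the prior. With this choice, the chain rule gives
$$\mathcal L_{\rm cons}=\mathbb E_{\mathbf i}\,\mathrm{KL}\big(\widehat P^{(\mathbf i)}(\mathbf Z)\,\|\,P_{\mathcal H}^{(\mathbf i)}(\mathbf Z)\big)+I(Y;\mathbf i\mid\mathbf Z).\tag{1}$$
We call these the *cause term* and the *mechanism term*. Constant causes make the first vanish, and keeping all of $\mathbf V$ makes the second vanish. The problem is to control both with few causes.

## 3 THEORETICAL ANALYSIS

### 3.1 Framework

Fix a reference pair $(i_0,V_0)$, where $V_0$ has a law $\mu$ with finite variance. Define $Tg=\mathbb E[g(V_0)\mid i_0]$ for $g\in L^2(\mu)$. The norm $\rho$ of $T$ on centered functions is the maximal correlation of the pair. Define $T_j$ in the same way from $(i_j,V_j)$.

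**Assumption 3.1.** The operator $T$ is compact and $0<\rho<1$. The pairs $(i_j,V_j)$ are independent, $V_j\sim\mu$, and $\|T_jg\|_2\le\|Tg\|_2$ for all $j$ and $g$.

Independent copies of the reference pair satisfy the second sentence. The first holds whenever $i_0$ and $V_0$ are dependent and have a positive, square-integrable joint density relative to the product of their marginals. Indeed, $T$ is then Hilbert–Schmidt, and $\rho=1$ would make a nonconstant function of $V_0$ equal to a function of $i_0$. Examples include Gaussian shifts of Gaussian noise, bounded shifts of Laplace noise, and dependent finite-valued pairs with full support.

**Definition 3.2 (Reduction).** A reduction has independent root causes of two kinds:

- *collective causes* $Z_l:=R_l+\omega_l(\mathbf i)$, with $R_l\sim\mathcal N(0,1)$;
- *individual causes* $Z_j:=s_j(U_j',i_j)+\delta R_j'$ for $j$ in a set $J\subseteq[N]$, where $U_j'$ is a copy of $U_j$, $R_j'\sim\mathcal N(0,1)$ and $\delta>0$.

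The mechanism of $Y$ is any Markov kernel. The map $\tau$ is any measurable function of the variables outside $\pi(0)$ and of an independent random seed. The reduction has *order $d$* if every $\omega_l$ has order at most $d$.

When the low-level interventions are shifts, both kinds of causes are intervened on by shifts. The definition relaxes the original TCR setting in three ways. Different causes may depend on overlapping low-level variables, the mechanism of $Y$ need not be affine, and $\tau$ may use a seed. The seed can be removed for atomless innovations with $I(\mathbf i;\mathbf V)<\infty$ (Proposition D.1).

The answer involves one Gaussian quantity. Let $G,G'$ be independent standard Gaussian vectors and $G_r=rG+\sqrt{1-r^2}\,G'$. Set
$$\Lambda_K(r)=\sup I(Y;G_r),$$
where the supremum is over all dimensions and all $Y\in[K]$ generated from $G$ by a Markov kernel. For $K\ge2$ we have (App. B.1)
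$$r^2/\pi\le\Lambda_K(r)\le r^2\log K.\tag{2}$$
Kindler et al. (2015, Theorem 3.1) show that half-spaces maximize this information among binary functions of a given mean. By convexity in the kernel, $\Lambda_2(r)$ is therefore the one-dimensional quantity $\sup_t I(1\{G>t\};G_r)$.

### 3.2 Existence and optimality results

**Theorem 3.3 (Existence).** *Fix a reference pair, $K\ge2$, $d\ge0$ and $\varepsilon>0$. There is an integer $n$, depending only on these, with the following property. Every model satisfying Assumption 3.1, with a target in $[K]$, has a reduction of order $d$ with at most $n$ causes, cause term at most $\varepsilon$, and*
$$\mathcal L_{\rm cons}\le\min\big\{\Lambda_K(\rho^{d+1}),\ \rho^{2d+2}I(Y;\mathbf V)\big\}+\varepsilon .$$
*Its map $\tau$ is a function of $\mathbf V$ of order at most $\max(d,1)$, plus independent Gaussian noise.*

By (2), a total loss of $\varepsilon$ is reached once $d+1\ge\log(2\log K/\varepsilon)/(2\log(1/\rho))$. No smoothness, sparsity or low-dimensional structure of the target is assumed. Corollary D.2 treats bounded real targets observed in Gaussian noise.

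The constant cannot be improved, even with an arbitrary map $\tau$ and a growing number of causes.

**Theorem 3.4 (Optimality).** *Fix a reference pair as in Assumption 3.1, $K\ge2$, $d\ge0$ and $\varepsilon>0$. There are models with $N\to\infty$ independent copies of that pair and targets in $[K]$ such that all reductions of order $d$ with $o(\sqrt N)$ causes satisfy $\liminf\mathcal L_{\rm cons}\ge\Lambda_K(\rho^{d+1})-\varepsilon$. Consequently, over the models of Theorem 3.3,*
$$\lim_{n\to\infty}\ \sup_{\text{models}}\ \inf_{\substack{\text{reductions of order }d\\ \text{with at most }n\text{ causes}}}\mathcal L_{\rm cons}=\Lambda_K(\rho^{d+1}).\tag{3}$$

**Idea of the proof.** We split $P(Y\mid\mathbf V)$ into a part that functions of bounded order can approximate and a remainder. The first part is nearly a function of a few innovations and a few polynomials that resemble $p$ in the introduction. These polynomials stay Gaussian after conditioning on $\mathbf i$, with a covariance that does not depend on $\mathbf i$.

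The remainder can be large. Once the causes are slightly blurred, however, it is asymptotically orthogonal to every bounded function of the causes and the intervention together. It therefore acts as exogenous noise of $Y$. Finally, we discard the polynomials of order above $d$. What is lost is a Gaussian channel with correlation at most $\rho^{d+1}$.

### 3.3 Polynomial reduction with shift interventions

In the Gaussian case, the noises may be confounded and the shifts correlated.

**Theorem 3.5.** *In place of Assumption 3.1, let $\mathbf V=\mathbf U+\mathbf i$, where $\mathbf U$ and $\mathbf i$ are independent Gaussian vectors, $\Sigma_{\mathbf U}$ is invertible, and $\Sigma_{\mathbf i}\preceq\kappa\Sigma_{\mathbf U}$ for a fixed $\kappa>0$. Put $\rho^2=\kappa/(1+\kappa)$ and let $d\ge1$.*

1. *The conclusion of Theorem 3.3 holds with $n=n(\kappa,K,d,\varepsilon)$ and with collective causes only. The map $\omega$ is a polynomial of degree at most $d$ in $\mathbf i$. The map $\tau$ is a polynomial of degree at most $d$ in $\mathbf V$, plus independent Gaussian noise.*
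2. *Identity (3) holds for these classes of models and reductions.*
3. *If $d=1$ and both covariances are diagonal, the causes can be chosen to involve pairwise disjoint sets of innovations and shifts.*

The limiting worst-case loss of maps that are affine in the shifts and innovations is thus exactly $\Lambda_K(\kappa/(1+\kappa))$. Gaussian causes and high-level shifts impose no such floor, since (3) tends to zero as $d$ grows.

### 3.4 The number of causes

Our proof of Theorem 3.3 uses compactness and gives no explicit $n$. The next result shows that no bound polynomial in $K$ and $1/\varepsilon$ holds in general.

**Proposition 3.6.** *Let $i_0,V_0$ be uniform signs with correlation $\rho\in(0,1)$. There is $c=c(\rho)>0$ such that, for every large even $K$, some model built from independent copies of this pair has a target in $[K]$ with the following property. Every reduction, of any order, with $\mathcal L_{\rm cons}\le cK^{-3}$ has at least $e^{cK}$ causes.*

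## 4 EXAMPLES

**Stochastic differential equations.** Consider the scheme
$$\mathbf X_{t+1}:=\mathbf X_t+\Delta t\,F(\mathbf X_t)+\mathbf U_t+\mathbf i_t,$$
with any measurable drift $F$ and independent Gaussian noises and shifts. Suppose the noise covariance is invertible and the shift covariance is at most $\kappa$ times as large. Let an additional node record any event of the trajectory. Theorem 3.5 applies, with a number of causes independent of the drift, the state dimension, the step size and the horizon. For $\kappa=1$, the limiting worst-case loss in (3) lies between $0.079$ and $0.174$ nats at $d=1$. Each further degree halves both bounds.

**Double well.** In the double-well experiment of Kekić et al. (2024), the velocity of a ball receives Gaussian noise and a Gaussian shift at each step. If the target records the final well, Theorem 3.5 applies with $K=2$. The guarantee is unchanged for any other potential or any number of interacting balls.

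## 5 DISCUSSION

Under independent, noisy soft interventions, a causal explanation of bounded size requires no special structure in the mechanisms. Apart from a few individual innovations, Gaussian causes with shift interventions suffice, even when the low-level noise is not Gaussian and the low-level interventions are not shifts. This supports the family of causes used in TCR. Identity (3) also quantifies a trade-off: stronger interventions increase $\rho$, and so require maps of higher order to reach the same worst-case loss.

**Limitations and future work.** The results are existence statements. They give no learning algorithm, no uniqueness of the causes, and no usable bound on their number. Consistency holds on average over the prior, and need not hold at a particular intervention such as $\mathbf i=0$. Hard interventions and noiseless simulators are not covered. We do not determine the optimal loss when causes must use disjoint low-level variables or the target mechanism must be affine.

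# Supplementary Material

## A SUPPLEMENTAL RELATED WORK

The closest causal results are those of Kekić et al. (2024, 2025), described in Sec. 1. Bing et al. (2026) take low-dimensional causal bottlenecks as a modeling assumption. Saulus et al. (2026) bound the error of a learned abstraction in terms of its training objective. We ask how small the error can be made for an arbitrary target.

Our main tool is the decomposition of polynomials into nearly Gaussian pieces. It was developed by Kane (2012), De and Servedio (2014) and Herry et al. (2024), and is closely tied to the central limit theorem of Nualart and Peccati (2005). Jones (2026) gives an ultraproduct formulation for Gaussian inputs. Lemmas C.1 and C.2 are product-space versions of these results, with arguments parallel to his, and we claim no novelty for them. The splitting of a function into stable and sensitive parts goes back to Benjamini et al. (1999) and Tsirelson (2004). Proving conditional normality with two conditionally independent copies is a device used by Diaconis and Freedman (1984). The appearance of a Gaussian extremal constant is in the spirit of Mossel et al. (2010).

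De et al. (2017) and Ghazi et al. (2017) obtain dimension-free bounds for noise stability and for simulation from correlated sources. They replace a function by another one, on a smaller space, with comparable correlations. A causal reduction must keep the given target and match its joint law with the causes, conditionally on the intervention. Our contribution is this conditional statement in relative entropy, together with its sharp constant and the lower bounds.

## B SUPPLEMENTAL BACKGROUND

### B.1 Information-theoretic facts

**(F1)** Suppose $Y,Y'\in[K]$ and the laws of $(Y,W)$ and $(Y',W')$ are within TV distance $t\le1/2$. Then
$$|H(Y\mid W)-H(Y'\mid W')|\le\phi(t):=H(\mathrm{Bernoulli}(t))+t\log K.$$
To see this, take a maximal coupling and let $E$ indicate that the pairs agree. Then $H(Y\mid W)\le H(E)+H(Y\mid W,E)\le H(E)+H(Y'\mid W',E)+t\log K$.

**(F2)** Mutual information is lower semicontinuous under weak convergence of the joint law. This follows from the same property of the KL divergence.

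**(F3)** Let $m,R$ be independent centered Gaussian vectors with $\mathrm{Cov}(m+R)$ invertible and $\mathrm{Cov}(m)\preceq r^2\,\mathrm{Cov}(m+R)$. If $Y\in[K]$ is generated from $m+R$, then
$$I(Y;m)\le\min\{\Lambda_K(r),\ r^2I(Y;m+R)\}.$$
Choose coordinates in which $G=m+R$ is standard and $\mathrm{Cov}(m)=\mathrm{diag}(r_l^2)$, so $r_l\le r$. Jointly with $G$, the variable $m_l$ can be realized as $(r_l^2/r)(G_r)_l$ plus independent Gaussian noise. Hence $I(Y;m)\le I(Y;G_r)$. The log-Sobolev inequality (Gross, 1975) implies that the channel $G\mapsto G_r$ contracts relative entropy to the standard Gaussian by a factor $r^2$. Applying this to each law of $G$ given $Y=y$ gives $I(Y;G_r)\le r^2I(Y;G)$.

The last inequality proves the upper bound in (2). For the lower bound, take $Y=\mathrm{sign}(G)$ in dimension one. Given $Y$, the mean of $G_r$ is $\pm r\sqrt{2/\pi}$. A law with mean $a$ has divergence at least $a^2/2$ from $\mathcal N(0,1)$.

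### B.2 The Hoeffding decomposition

A square-integrable function of independent coordinates is an orthogonal sum $f=\sum_Sf_S$. Here $f_S$ depends on the coordinates in $S$ and is centered in each of them. The function has order at most $d$ exactly when $f_S=0$ for $\#S>d$. If $\mathbf V^{(j)}$ denotes $\mathbf V$ with coordinate $j$ resampled, then
$$\mathcal E(f):=\tfrac12\sum_j\mathbb E\big(f(\mathbf V)-f(\mathbf V^{(j)})\big)^2=\sum_S\#S\,\|f_S\|_2^2 .\tag{4}$$
The operators $f\mapsto\mathbb E[f(\mathbf V)\mid\mathbf i]$ and $g\mapsto\mathbb E[g(\mathbf i)\mid\mathbf V]$ are $\bigotimes_jT_j$ and its adjoint. Both map $S$-components to $S$-components, with norm at most $\rho^{\#S}$.

## C PROOF OF MAIN TEXT RESULTS

### C.1 Sequences of models

Consider a sequence of models satisfying Assumption 3.1. It is indexed by $k$, which we suppress, and $N$ may depend on $k$. "Fixed" means independent of $k$. Limits are taken along a free ultrafilter until we pass to a subsequence.

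A *form* of fixed order $e\ge1$ is a sequence
$$p=\sum_{j\in[N]^e}w(j)\,\psi_{1,j_1}\cdots\psi_{e,j_e}.$$
The array $w$ has bounded $\ell^2$ norm and vanishes when two indices coincide. Each $\psi_{s,j}$ is a centered function of the variables at site $j$, and different sites are independent. Each moment of $\psi_{s,j}$ is bounded uniformly in $j$ and $k$. A *form in $\mathbf V$* has $\psi_{s,j}=\psi_s(V_j)$ for fixed functions $\psi_s$. Terms with different index sets are orthogonal, so a form in $\mathbf V$ satisfies
$$\|p\|_2\le\sqrt{e!}\,\|w\|_2\prod_s\|\psi_s\|_2.\tag{5}$$

A form of order one is *regular* if $\max_j|w(j)|\to0$. A form of order $e\ge2$ is regular if, for every nonempty proper subset $A\subset[e]$, the operator norm of $w$ as an $[N]^A\times[N]^{A^c}$ matrix tends to zero. In both cases, the slices of $w$ obtained by fixing one index have uniformly vanishing norm.

**Lemma C.1.** *For a fixed number of forms, $|\mathbb E\prod_lp_l|\le C\prod_l\|w_l\|_2$, where $C$ depends only on their orders and moment bounds. If the forms are regular and their covariances converge, they converge jointly in law to a centered Gaussian vector.*

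*Proof.* Expand the product and apply the moment–cumulant formula. This gives a sum over partitions of all index positions. A block contributes only if it has at least two positions and all its indices are equal. Its positions must then belong to different forms. Each partition therefore contributes
$$\sum_{(j_B)}\ \prod_Bc_B(j_B)\prod_lw_l,$$
where the cumulants $c_B$ are bounded, each $w_l$ is evaluated at the indices of its blocks, and every index occurs in at least two arrays.

For two or more sequences we have $\sum_j\prod_l|a_l(j)|\le\prod_l\|a_l\|_2$. Applying this to one index at a time proves the first claim.

Now let the forms be regular. If a block has at least three positions, sum its index last and bound one factor by the largest slice norm. The contribution tends to zero.

Suppose instead that all blocks are pairs, and that two forms share some blocks which do not exhaust the positions of one of them. Sum first over the shared indices. This is a matrix product with a bounded diagonal matrix in the middle. Its $\ell^2$ norm is at most a constant times a vanishing operator norm times a bounded $\ell^2$ norm. The preceding inequality, applied to the remaining indices, shows that this contribution also vanishes.

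The surviving partitions match the forms completely in pairs. Their total is $\sum_{\text{pairings}}\prod\mathbb E[p_lp_{l'}]$, which is Wick's formula. Since forms may be repeated, all joint moments converge to Gaussian moments. ∎

Let $\mathbb H$ be the Hilbert ultraproduct of the spaces $L^2(\mathbf V)$. Its elements are $L^2$-bounded sequences modulo null sequences, with inner product $\lim\mathbb E[fg]$. Fix nested finite partitions $\mathcal P_\ell$ of $\mathbb R$ that generate the Borel sets. Let $\mathbb A_{\ell,e}\subset\mathbb H$ consist of sequences of order at most $e$ that depend on each $V_j$ only through its cell in $\mathcal P_\ell$. This subspace is closed, being the range of a termwise orthogonal projection. Define the *stable subspace*
$$\mathbb S=\overline{\textstyle\bigcup_{\ell,e}\mathbb A_{\ell,e}}.$$

For fixed $\ell$, let $1,\chi_1,\dots,\chi_b$ be an orthonormal basis of the $\mathcal P_\ell$-measurable functions in $L^2(\mu)$. A *generator* is either a regular form in $\mathbf V$ whose site functions are among the $\chi_a$, or a single term $\chi_a(V_j)$, where $j$ may depend on $k$.

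**Lemma C.2.** *The products of generators whose orders sum to at most $e$ span a dense subspace of $\mathbb A_{\ell,e}$.*

*Proof.* An element of $\mathbb A_{\ell,e}$ is a constant plus a fixed number of forms, whose array norms are at most its $L^2$ norm. By Lemma C.1, the $L^2$ and $L^4$ norms are equivalent on this space. Multiplication $\mathbb A_{\ell,e'}\times\mathbb A_{\ell,e''}\to\mathbb A_{\ell,e'+e''}$ is therefore continuous.

We use induction on $e$, the case $e=0$ being trivial. Let $p\in\mathbb A_{\ell,e}$ be orthogonal to all the stated products. By induction and continuity, $p$ is orthogonal to $\mathbb A_{\ell,e-1}$ and to $\mathbb A_{\ell,e'}\cdot\mathbb A_{\ell,e-e'}$ for $0<e'<e$. We can thus represent it as
$$p=\sum_{a\in[b]^e}\sum_{j\in[N]^e}w_a(j)\prod_s\chi_{a_s}(V_{j_s}),$$
where the coefficients vanish on repeated sites and are symmetric under permutations of the pairs $(a_s,j_s)$.

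If $e=1$, orthogonality to the single terms gives $\max_j|w_a(j)|\to0$. If $e\ge2$, note that
$$\mathbb E\Big[p\prod_s\chi_{a_s}(V_{j_s})\Big]=e!\,w_a(j)$$
for every $j$. For repeated sites both sides are zero, because the product then has order below $e$. Fix $a$ and a nonempty proper $A\subset[e]$. Use the top singular vectors of the corresponding matrix of $w_a$ as the arrays of two forms $u,v$, with site functions $(\chi_{a_s})_{s\in A}$ and $(\chi_{a_s})_{s\notin A}$. Then $\mathbb E[puv]$ is $e!$ times the operator norm of that matrix, which must tend to zero.

In both cases $p$ is a sum of generators of order $e$. It is orthogonal to itself, so $p=0$. ∎

**Lemma C.3.**

1. *A fixed Lipschitz function of finitely many elements of $\mathbb S$ belongs to $\mathbb S$.*
2. *The space $\mathbb S$ contains every sequence $V_j$, every form in $\mathbf V$, and $\mathbb E[g(\mathbf i)\mid\mathbf V]$ whenever $|g|\le1$.*
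3. *Let $\mathbf z$ be a vector of fixed length with entries in $\mathbb S$. Let $\mathbf Z=\mathbf z+\delta\xi$, with $\delta>0$ fixed and $\xi$ an independent standard Gaussian vector. Then $\mathbb E[g(\mathbf Z,\mathbf i)\mid\mathbf V]\in\mathbb S$ whenever $|g|\le1$.*

*The functions $g$ may depend on $k$.*

*Proof.* (1) By continuity, we may assume that the arguments lie in some $\mathbb A_{\ell,e}$. By (4), their values of $\mathcal E$ are bounded, and so is that of the Lipschitz function. Its components of order above $D$ therefore have total squared norm $O(1/D)$. Its other components form an element of $\mathbb A_{\ell,D}$.

(2) Let $E_\ell$ be conditional expectation given $\mathcal P_\ell$, which converges strongly to the identity on $L^2(\mu)$. Together with (5), this proves the first two claims. For the third, App. B.2 shows that the components of $\mathbb E[g\mid\mathbf V]$ of order above $D$ have total norm at most $\rho^{D+1}$. Apply $E_\ell$ to the coordinates of the remaining components, one coordinate at a time. The total change is at most
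$$D\max_j\|(1-E_\ell)T_j^*\|\le D\,\|T(1-E_\ell)\|.$$
This tends to zero as $\ell\to\infty$, because $T$ is compact.

(3) For fixed $x$, the variable $F(x)=\mathbb E[g(x+\delta\xi,\mathbf i)\mid\mathbf V]$ lies in $\mathbb S$ by (2). It satisfies $|F(x)|\le1$ and $|F(x)-F(x')|\le|x-x'|/\delta$. We must show that $F(\mathbf z)\in\mathbb S$.

Choose finitely many nonnegative Lipschitz functions $\varphi_s$, each supported within distance $\zeta$ of a point $x_s$, whose sum is at most one and equals one on the ball of radius $L$. Multiplication is Lipschitz on bounded sets, so $\sum_s\varphi_s(\mathbf z)F(x_s)\in\mathbb S$ by (1). This sum differs from $F(\mathbf z)$ by at most $\zeta/\delta+1\{|\mathbf z|>L\}$. Let $\zeta\to0$ and $L\to\infty$. ∎

### C.2 Proof of Theorem 3.3

Suppose no $n$ works. For every $k$, choose a model that has no reduction as claimed with at most $k$ causes. We construct such reductions along a subsequence with a fixed number of causes, which is a contradiction. Put $r=\rho^{d+1}$, and fix $\eta>0$ with $\sqrt K\eta<1/2$ and $4\phi(\sqrt K\eta)<\varepsilon$.

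**Step 1: Choosing the causes.** Let $f=(P(Y=y\mid\mathbf V))_{y\in[K]}$, and let $f^{\rm s}$ be its orthogonal projection onto $\mathbb S^K$. Let $\Pi$ be the Euclidean projection onto the probability simplex. It is 1-Lipschitz and fixes $f$. By Lemma C.3(1), $\Pi f^{\rm s}$ lies in $\mathbb S^K$, and it is at least as close to $f$ as $f^{\rm s}$ is. Hence $\Pi f^{\rm s}=f^{\rm s}$.

By Lemma C.2, $f^{\rm s}$ is within $\eta/2$ of a fixed polynomial map of finitely many generators. Composing with $\Pi$ makes this map bounded and continuous without increasing the error. The generators are tight, so perturbing them slightly in $L^2$ changes the output only slightly in $L^2$.

We make two such perturbations. Let $J$ be the set of sites of the single-term generators; its size is constant along the ultrafilter. First, replace each single term by a fixed continuous function of $V_j$. Second, delete from each regular form all terms that meet $J$. The deleted part tends to zero because the slices vanish. Regularity is preserved, since only rows and columns of each matrix are deleted.

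We obtain a vector $\mathbf p$ of regular forms that do not involve $J$, and a fixed continuous map $Q$ into the simplex, such that
$$\lim\|f^{\rm s}-Q(\mathbf z)\|_2\le\eta,\qquad \mathbf z=(\mathbf V_J,\mathbf p).$$
By tightness again, we can fix $\delta>0$ so that $\mathbf Z=\mathbf z+\delta\xi$ satisfies
$$\lim\|f^{\rm s}-Q(\mathbf Z)\|_2\le2\eta.\tag{6}$$

**Step 2: The causes screen off the intervention.** Draw $Y'$ from $Q(\mathbf Z)$. Let $g_y(\mathbf Z,\mathbf i)$ be the sign of $P(Y=y\mid\mathbf Z,\mathbf i)-Q_y(\mathbf Z)$. Since $Y$ is independent of $(\mathbf Z,\mathbf i)$ given $\mathbf V$,
$$\mathrm{TV}\big((\mathbf i,\mathbf Z,Y),(\mathbf i,\mathbf Z,Y')\big)=\tfrac12\sum_y\mathbb E\big[(f_y-Q_y(\mathbf Z))\,g_y\big].$$
By Lemma C.3(3), $\mathbb E[g_y\mid\mathbf V]\in\mathbb S$. We may therefore replace $f_y$ by $f_y^{\rm s}$ without changing the limit. By (6), the limit is at most $\sqrt K\eta$.

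Let $\mathbf m=\mathbb E[\mathbf p\mid\mathbf i]$. Pass to an ordinary subsequence along which $\#J$ is constant and the following quantities converge to their ultralimits: this TV distance, $I(Y;\mathbf V)$, the norms that define regularity, and the covariances of $\mathbf p$ and $\mathbf m$.

**Step 3: Interventions act as Gaussian shifts.** Put $\mathbf R=\mathbf p-\mathbf m$ and $\Sigma=\lim\mathrm{Cov}(\mathbf R)$. Let $\mathbf V'$ be a conditionally independent copy of $\mathbf V$ given $\mathbf i$, and put $\mathbf R'=\mathbf p(\mathbf V')-\mathbf m$.

The entries of $\mathbf p(\mathbf V)$, $\mathbf p(\mathbf V')$ and $\mathbf m$ are regular forms over the independent sites $(i_j,V_j,V_j')$. For $\mathbf m$, the site functions are $T_j\psi_s$, whose moments are bounded by Jensen's inequality. Since $\mathbf R$ and $\mathbf R'$ are uncorrelated, Lemma C.1 shows that they converge to two independent $\mathcal N(0,\Sigma)$ vectors. For a bounded continuous $\varphi$ that is centered under this law,
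$$\mathbb E\big(\mathbb E[\varphi(\mathbf R)\mid\mathbf i]\big)^2=\mathbb E[\varphi(\mathbf R)\varphi(\mathbf R')]\to0.$$
Hence the conditional law $\nu_{\mathbf i}$ of $\mathbf R$ converges weakly to $\mathcal N(0,\Sigma)$ in probability.

We now upgrade this to relative entropy. Write $\gamma=\mathcal N(0,\delta^2\mathrm{Id})$ and $\Gamma=\Sigma+\delta^2\mathrm{Id}$. Then
$$\mathbb E\,\mathrm{KL}\big(\nu_{\mathbf i}*\gamma\,\|\,\mathcal N(0,\Gamma)\big)=\tfrac12\log\det(2\pi\Gamma)+\tfrac12\mathrm{tr}\big[\Gamma^{-1}(\mathrm{Cov}(\mathbf R)+\delta^2\mathrm{Id})\big]-\mathbb E\,h(\nu_{\mathbf i}*\gamma).$$
The first two terms together converge to $h(\mathcal N(0,\Gamma))$. The functional $\nu\mapsto h(\nu*\gamma)-h(\gamma)$ is the mutual information across a Gaussian channel with input law $\nu$. It is nonnegative and, by (F2), lower semicontinuous. Therefore $\liminf\mathbb E\,h(\nu_{\mathbf i}*\gamma)\ge h(\mathcal N(0,\Gamma))$, and the expected divergence tends to zero.

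Define the ideal causes $\mathbf Z^\circ=(\mathbf Z_J,\ \mathbf m+\mathbf R^\circ)$, where $\mathbf R^\circ\sim\mathcal N(0,\Gamma)$ is independent of everything else. Because $\mathbf p$ does not involve $J$, it is independent of $\mathbf V_J$ given $\mathbf i$. We have thus shown that
$$\mathbb E_{\mathbf i}\,\mathrm{KL}\big(P(\mathbf Z\mid\mathbf i)\,\|\,P(\mathbf Z^\circ\mid\mathbf i)\big)\to0.\tag{7}$$
Draw $Y^\circ$ from $Q(\mathbf Z^\circ)$. Step 2 and Pinsker's inequality give
$$\limsup\mathrm{TV}\big((\mathbf i,\mathbf Z,Y),(\mathbf i,\mathbf Z^\circ,Y^\circ)\big)\le\sqrt K\eta.\tag{8}$$

**Step 4: Discarding the higher orders.** Let the *grade* of a form be its order. We use only two properties of grades, both from App. B.2:

- **(G1)** Forms of different grades are orthogonal, and so are their conditional expectations given $\mathbf i$.
- **(G2)** On the span of the forms of grade above $d$, conditional expectation given $\mathbf i$ has norm at most $r$.

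The subscript $>$ selects the coordinates of grade above $d$. The subscript $\le$ selects all others, including those in $J$.

By (G1), $\mathrm{Cov}(\mathbf m)$ and $\Gamma$ are block diagonal by grade. Also, $\mathbf Z_J$ is independent of $\mathbf m$. Hence $(\mathbf Z^\circ_\le,\mathbf m_>,\mathbf R^\circ_>)$ converges in law to an independent triple $(W,\bar m,\bar R)$ whose last two entries are Gaussian. By (G2), $\mathrm{Cov}(\bar m)\preceq r^2\,\mathrm{Cov}(\bar m+\bar R)$. Draw $\bar Y$ from $Q(W,\bar m+\bar R)$.

The law of $Y^\circ$ given $(\mathbf Z^\circ_\le,\mathbf i)$ is the fixed continuous function $(w,m)\mapsto\mathbb E\,Q(w,m+\bar R)$, evaluated at $(\mathbf Z^\circ_\le,\mathbf m_>)$. Thus $H(Y^\circ\mid\mathbf Z^\circ_\le,\mathbf i)\to H(\bar Y\mid W,\bar m)$. By (F2), $\limsup H(Y^\circ\mid\mathbf Z^\circ_\le)\le H(\bar Y\mid W)$. Applying (F3) conditionally on $W$ gives
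$$\limsup I(Y^\circ;\mathbf i\mid\mathbf Z^\circ_\le)\le I(\bar Y;\bar m\mid W)\le\min\big\{\Lambda_K(r),\ r^2I(\bar Y;W,\bar m+\bar R)\big\}.$$
By (F2), (F1), (8) and data processing,
$$I(\bar Y;W,\bar m+\bar R)\le\liminf I(Y^\circ;\mathbf Z^\circ)\le\lim I(Y;\mathbf V)+2\phi(\sqrt K\eta).$$
One more application of (F1) and (8) yields
$$\limsup I(Y;\mathbf i\mid\mathbf Z_\le)\le\min\{\Lambda_K(r),\ r^2\lim I(Y;\mathbf V)\}+4\phi(\sqrt K\eta).\tag{9}$$

**Step 5: The reduction.** Take $\mathbf Z_\le$ as the causes and the law of $\mathbf Z^\circ_\le$ given $\mathbf i$ as their high-level law. Multiply the coordinates outside $J$ by the inverse square root of the corresponding block of $\Gamma$. This leaves the loss unchanged and produces independent collective causes. Their shifts are linear combinations of the retained entries of $\mathbf m$, and so have order at most $d$.

The cause term tends to zero by (7) and data processing. The mechanism term satisfies (9). By (1), the reduction has the claimed properties for all large $k$ in the subsequence, and its number of causes is fixed. This is the required contradiction. ∎

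### C.3 Proof of Theorem 3.4

We first show that a reduction with bounded loss cannot hide information in very large shifts.

**Lemma C.4.** *A reduction with at most $n$ causes and square-integrable $\omega$ satisfies*
$$\mathbb E|\omega-\mathbb E\omega|^2\le\frac{4\mathcal L_{\rm cons}+2n\log2}{1-\rho^2}.$$

*Proof.* Let $\mathbf Z_c$ be the collective causes computed by $\tau$. Under the high-level model, $\mathbb E\exp(|\mathbf Z_c-\omega|^2/4)\le2^{n/2}$. The Donsker–Varadhan inequality therefore gives $\mathbb E|\mathbf Z_c-\omega|^2\le4\mathcal L_{\rm cons}+2n\log2$ under the low-level model. There, $\mathbf Z_c$ is independent of $\mathbf i$ given $\mathbf V$, so
$$\mathbb E|\mathbf Z_c-\omega|^2\ge\mathbb E\big|\omega-\mathbb E[\omega\mid\mathbf V]\big|^2\ge(1-\rho^2)\,\mathbb E|\omega-\mathbb E\omega|^2.\qquad∎$$

**The models.** Put $r=\rho^{d+1}$. Choose a dimension $D$ and a kernel $F$ from $\mathbb R^D$ to $[K]$ such that $\bar Y\sim F(G)$ satisfies $I(\bar Y;G_r)>\Lambda_K(r)-\varepsilon$. By (F1), we may take $F$ continuous. By (F2), the inequality persists with $G_{r'}$ in place of $G_r$ when $r'$ is close to $r$. Choose a bounded centered $\chi$ with $\|\chi\|_2=1$ for which $r'=\|T\chi\|_2^{d+1}$ is that close.

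Split $N=DM(d+1)$ sites into blocks $B_{l,s}$ of size $d+1$, for $l\in[D]$ and $s\in[M]$. Define
$$x_{l,s}=\prod_{j\in B_{l,s}}\chi(V_j),\qquad p_l=M^{-1/2}\sum_sx_{l,s},\qquad Y\sim F(\mathbf p).$$
By the central limit theorem, $(\mathbf p,\mathbb E[\mathbf p\mid\mathbf i]/r')$ converges in law to $(G,G_{r'})$ as $M\to\infty$. By (F2),
$$\liminf I(Y;\mathbf i)\ge\Lambda_K(r)-\varepsilon.\tag{10}$$

Take reductions of order $d$ with $n=o(\sqrt M)$ causes. It suffices to consider a subsequence along which their losses converge to a finite limit. By Lemma C.4, $\mathbb E|\omega-\mathbb E\omega|^2=O(n+1)$. Let $q(\mathbf i)$ be the law of $Y$ that the high-level model predicts. It is a function of $(\omega(\mathbf i),\mathbf i_J)$. Each entry is 1-Lipschitz in $\omega$, because the collective causes carry standard Gaussian noise. We show that $q(\mathbf i)$ is asymptotically independent of $Y$.

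**A change of measure that the reduction cannot see.** Fix $t\in\mathbb R^D$. For large $M$,
$$L_t=\prod_{l,s}\big(1+t_lx_{l,s}/\sqrt M\big)$$
is a probability density. Under the tilted law, the blocks of the intervention remain independent. Block $B=B_{l,s}$ has density $1+u_B$ relative to the prior, where
$$u_B=t_lM^{-1/2}\prod_{j\in B}(T\chi)(i_j),\qquad |u_B|\le\alpha:=(1+|t|)\,\|\chi\|_\infty^{d+1}M^{-1/2}.$$
Couple a prior sample $\mathbf i$ with a tilted sample $\mathbf i'$, independently across blocks. With probability $1-\alpha$, both blocks equal one draw from the prior. Otherwise they are independent, with densities $1$ and $1+u_B/\alpha\le2$.

Let $\mathcal H_B$ be the sum of the Hoeffding components indexed by nonempty *proper* subsets of $B$. Every $g\in\mathcal H_B$ is orthogonal to $u_B$, so it is centered under all of these laws. Consider the maps $A_Bg=g(\mathbf i_B)$ and $A_B'g=g(\mathbf i_B')$ from $\mathcal H_B$ into the centered $L^2$ space of the coupled block. The first is an isometry, and $\|A_B-A_B'\|^2\le3\alpha$.

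Since $\omega$ has order at most $d$, none of its Hoeffding components contains a whole block. Grouping them by the set $\mathcal B$ of blocks they meet gives
$$\omega-\mathbb E\omega=\sum_{1\le\#\mathcal B\le d}\omega_{\mathcal B},\qquad\text{with entries of }\omega_{\mathcal B}\text{ in }\bigotimes_{B\in\mathcal B}\mathcal H_B.$$
The differences $\omega_{\mathcal B}(\mathbf i)-\omega_{\mathcal B}(\mathbf i')$ are centered in each coupled block of $\mathcal B$, and hence are mutually orthogonal. Expanding $\bigotimes A_B'-\bigotimes A_B$ gives
$$\mathbb E|\omega(\mathbf i)-\omega(\mathbf i')|^2\le\big((1+\sqrt{3\alpha})^d-1\big)^2\,\mathbb E|\omega-\mathbb E\omega|^2=O\big(\alpha(n+1)\big)\to0.$$
Also $P(\mathbf i_J\ne\mathbf i_J')\le n\alpha\to0$. Thus $q(\mathbf i)-q(\mathbf i')\to0$ in probability. For every continuous $\varphi$ on the simplex, it follows that
$$\mathbb E[\varphi(q(\mathbf i))L_t]-\mathbb E\,\varphi(q(\mathbf i))\to0.\tag{11}$$

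**Conclusion.** Pass to a further subsequence along which $(q(\mathbf i),\mathbf p)$ converges in law to some $(\bar q,G)$. By the law of large numbers, $\log L_t=t\cdot\mathbf p-|t|^2/2+o_P(1)$. Moreover $\mathbb EL_t^2\le e^{|t|^2}$, so $L_t$ is uniformly integrable. Hence (11) gives
$$\mathbb E\big[\varphi(\bar q)\,e^{t\cdot G-|t|^2/2}\big]=\mathbb E\,\varphi(\bar q)\qquad\text{for all }t.$$
By uniqueness of Laplace transforms, $\bar q$ and $G$ are independent. Since $F$ is continuous, $(q(\mathbf i),Y)$ converges to the independent pair $(\bar q,\bar Y)$. Lower semicontinuity and Gibbs' inequality give
$$\liminf\mathbb E[-\log q_Y(\mathbf i)]\ge\mathbb E[-\log\bar q_{\bar Y}]\ge H(\bar Y)=\lim H(Y).$$
Marginalizing the loss to $Y$ now yields
$$\mathcal L_{\rm cons}\ge\mathbb E[-\log q_Y(\mathbf i)]-H(Y\mid\mathbf i)\ge I(Y;\mathbf i)-o(1).$$
Together with (10), this proves the lower bound. Identity (3) follows from this bound and Theorem 3.3. ∎

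### C.4 Proof of Theorem 3.5

(1) Center $\mathbf U$ and $\mathbf i$, and apply one invertible linear map that makes both covariances diagonal with sum $\mathrm{Id}$. In these coordinates the pairs $(i_j,V_j)$ are independent, $V_j$ is standard Gaussian, and $\rho_j^2:=\mathrm{Var}(i_j)\le\rho^2$. For the Hermite polynomials,
$$T_j\mathrm{He}_s=\rho_j^s\,\mathrm{He}_s(i_j/\rho_j),$$
read as zero when $\rho_j=0$ and $s\ge1$. Thus Assumption 3.1 holds for the Gaussian reference pair with correlation $\rho$. The proof in App. C.2 uses only the joint law of $(\mathbf i,\mathbf V,Y)$, so it applies in these coordinates.

Add one perturbation in Step 1. Using (5), approximate each site function of each form by a finite combination of nonconstant Hermite polynomials, and expand. The resulting forms have the same arrays, so they are regular. Define the grade of such a form to be its total Hermite degree. Properties (G1) and (G2) follow from the displayed formula.

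The retained forms and their conditional means are then polynomials of degree at most $d$. An individual cause $V_j+\delta\xi_j$ equals $i_j$ plus independent Gaussian noise, so it is a collective cause after rescaling.

(2) Polynomials of degree at most $d$ have order at most $d$. The lower bound is therefore Theorem 3.4, applied with $\Sigma_{\mathbf i}=\kappa\Sigma_{\mathbf U}$ a multiple of the identity.

(3) Here the change of coordinates can be taken diagonal. At the end of Step 1, write the vector of grade-one forms as $\sum_ja_jV_j$. Take a finite $\zeta$-net $\{u_c\}$ of the unit sphere. Assign each site with $a_j\ne0$ to a class $c$ with $|a_j/|a_j|-u_c|\le\zeta$. Then $\sum_ja_jV_j$ is within $O(\zeta)$ in $L^2$ of
$$\sum_cu_c\sum_{j\in c}|a_j|V_j.$$
The inner sums are regular forms with disjoint supports, so we may use them as the grade-one forms. For $d=1$, the retained block of $\Gamma$ is then diagonal, and Step 5 preserves the supports. ∎

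### C.5 Proof of Proposition 3.6

Write $K=2k+2$. Take sites $1,\dots,k$ and one further site for each address $a\in\{\pm1\}^k$, with $X_j=V_j$. Put $A=(V_1,\dots,V_k)$, $Y_0=V_A$, and $Y_l=V_l$ for $l\in[k]$. The target is $Y=(l,Y_l)$, where $l$ is uniform on $\{0,\dots,k\}$ and is private noise of the target node.

Consider a reduction with at most $n$ causes, $n\ge1$, and loss at most $\varepsilon=cK^{-3}$. Put $\eta=\sqrt{2(k+1)\varepsilon}$ and $\beta=\rho/22$. Choose $c$ so small that $k\eta/\rho+\eta\le\beta$.

**The causes reveal the address and the addressed bit.** By (1), $I(Y_l;\mathbf i\mid\mathbf Z)\le(k+1)\varepsilon$ for each $l$. Pinsker's inequality gives
$$\big|\mathbb E\big[(Y_l-\mathbb E[Y_l\mid\mathbf Z])\,g(\mathbf Z,\mathbf i)\big]\big|\le\eta\qquad\text{whenever }|g|\le1.$$
For $l\ge1$, take $g=i_l$. Since $\mathbb E[i_l\mid\mathbf V,\mathbf Z]=\rho V_l$, we obtain $\mathbb E\,\mathrm{Var}(V_l\mid\mathbf Z)\le\eta/\rho$. The signs of the conditional means therefore form an estimate $\hat A(\mathbf Z)$ with $P(\hat A\ne A)\le k\eta/(2\rho)\le\beta$.

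For $l=0$, take $g=i_{\hat A}$ and write $\hat y(\mathbf Z)=\mathbb E[Y_0\mid\mathbf Z]$. Since $\mathbb E[V_Ai_A]=\rho$,
$$\mathbb E[\hat y(\mathbf Z)\,i_{\hat A}]\ge\rho-k\eta/\rho-\eta\ge\rho-\beta.\tag{12}$$

**Few causes give few laws.** Below, $C$ and $C'$ depend only on $\rho$. By Lemma C.4, $\omega(\mathbf i)$ lies in a fixed ball of radius $C\sqrt n$ with probability at least $1-\beta$. Round it to a $\beta$-net of this ball. Since $\mathbf i_J$ takes at most $2^n$ values, we obtain high-level laws $\nu_{\mathbf i}$ of $\mathbf Z$, from a family of size at most $(C'n)^n$, with
$$\mathbb E\,\mathrm{TV}(P(\mathbf Z\mid\mathbf i),\nu_{\mathbf i})\le\sqrt{\varepsilon/2}+2\beta\le3\beta.$$

Put $\theta=(1+\rho)/2$, so that $P(A=a\mid\mathbf i)\le\theta^k$. Let $c_a(\nu)$ be $\int\hat y\,1\{\hat A=a\}\,d\nu$, clipped to $[-\theta^k,\theta^k]$. The total amount clipped at $\nu_{\mathbf i}$ is at most the TV distance between the law of $\hat A$ under $\nu_{\mathbf i}$ and $P(A\mid\mathbf i)$. Its expectation is at most $4\beta$. From (12),
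$$\mathbb E\sum_ac_a(\nu_{\mathbf i})\,i_a\ge\rho-\beta-6\beta-4\beta=\rho/2.$$

For each fixed $\nu$ we have $\sum_ac_a(\nu)^2\le\theta^k$, and the $i_a$ are independent uniform signs. The sub-Gaussian maximal inequality bounds the left side by $\sqrt{2\theta^kn\log(C'n)}$. Hence $n\log(C'n)\ge\rho^2\theta^{-k}/8$, which proves the claim after decreasing $c$. ∎

## D ADDITIONAL THEORY

### D.1 Deterministic reduction maps

**Proposition D.1.** *Suppose $\mathbf V$ is atomless and $I(\mathbf i;\mathbf V)<\infty$, as is always the case in Theorem 3.5. In the reductions of Theorems 3.3 and 3.5, $\tau$ can be replaced by a deterministic function of $\mathbf V$, at an arbitrarily small increase in loss. The intervention map and the high-level causes are unchanged, but the new $\tau$ need not have low order.*

*Proof.* Undo the linear change of Step 5, and write the retained causes as $\mathbf Z=\mathbf z(\mathbf V)+\delta\xi$. Identify $\mathbf V$, up to null sets, with a uniform number in $[0,1]$. Let $b_m$ be its first $m$ binary digits, and build a standard Gaussian vector $\xi_m$ from the other digits. Put $\mathbf z_m=\mathbb E[\mathbf z\mid b_m]$ and $\mathbf Z_m=\mathbf z_m+\delta\xi_m$. Since $I(\mathbf V;\mathbf i,Y)$ is finite,
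$$\beta_m:=I(\xi_m;b_m,\mathbf i,Y)\le I(\mathbf V;\mathbf i,Y)-I(b_m;\mathbf i,Y)\to0.$$
Also $\mathbf z_m\to\mathbf z$ in $L^2$. By Pinsker's inequality, $(\mathbf i,Y,\mathbf Z_m)\to(\mathbf i,Y,\mathbf Z)$ in TV. The mechanism term converges by (F1).

The cause term is $\mathbb E[-\log q(\mathbf Z_m\mid\mathbf i)]-h(\mathbf Z_m\mid\mathbf i)$, where $q$ is the high-level density. This density is the convolution of $\mathcal N(0,\delta^2\mathrm{Id})$ with a law whose second moment $v(\mathbf i)$ is integrable. By Jensen's inequality, there is a constant $c$ such that
$$c\le-\log q(z\mid\mathbf i)\le c+(|z|^2+v(\mathbf i))/\delta^2.$$
The variables $|\mathbf Z_m|^2$ are uniformly integrable, so the first summand converges to its value for $\mathbf Z$. For the second,
$$h(\mathbf Z_m\mid\mathbf i)\ge I(\mathbf z_m;\mathbf Z_m\mid\mathbf i)+h(\delta\xi)-\beta_m.$$
The laws of $(\mathbf z_m,\mathbf Z_m)$ given $\mathbf i$ converge weakly, in probability, to those of $(\mathbf z,\mathbf Z)$. By (F2) and Fatou's lemma, the right side has lower limit at least $h(\mathbf Z\mid\mathbf i)$. Taking $m$ large completes the proof. ∎

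### D.2 Real-valued targets

**Corollary D.2.** *In the setting of Theorem 3.3 or 3.5, let the target instead be $Y=S+\sigma U_0$. Assume $|S|\le b$, $\sigma>0$, and that $U_0$ is standard Gaussian and independent of $(\mathbf i,\mathbf V,S)$. Then there is a reduction of the kind described in that theorem with*
$$\mathcal L_{\rm cons}\le\tfrac12\rho^{2d+2}\log(1+b^2/\sigma^2)+\varepsilon.$$
*The bound on the number of causes depends on $b/\sigma$ in place of $K$.*

*Proof.* Rescale so that $\sigma=1$. Let $Y_\ell$ be the cell of $Y$ in $\mathcal P_\ell$. Let $\Delta_\ell(s)$ be the decrease in $\mathrm{KL}(\mathcal N(s,1)\,\|\,\mathcal N(0,1))$ when both laws are restricted to $\mathcal P_\ell$. The functions $\Delta_\ell$ are continuous and decrease pointwise to zero. By Dini's theorem, we can fix $\ell$ with $\Delta_\ell\le\varepsilon/2$ on $[-b,b]$. The chain rule then gives $I(Y;S\mid Y_\ell)\le\mathbb E\Delta_\ell(S)\le\varepsilon/2$.

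Apply the theorem to $Y_\ell$ with accuracy $\varepsilon/2$. Since $(\mathbf i,\mathbf Z)\to S\to Y$ is a Markov chain,
$$I(Y;\mathbf i\mid\mathbf Z)\le I(Y_\ell;\mathbf i\mid\mathbf Z)+I(Y;S\mid Y_\ell).$$
The cause term is unchanged, and $I(Y_\ell;\mathbf V)\le I(Y;S)\le\frac12\log(1+b^2)$. The claim follows from (1). ∎
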